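\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of state evolution for synchronization \\ over compact groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perry, Wein, Bandeira and Moitra designed an approximate message passing (AMP) algorithm for synchronization over a compact group. They argued heuristically that under Gaussian noise it follows a state evolution recurrence, with a threshold at signal-to-noise ratio $\lambda=1$. We give a short, self-contained proof for every compact group and every finite list of real, complex or quaternionic frequencies. The idea is to sample the predicted trajectory first and then write it into the noise matrices, one row at a time, in reverse chronological order. In this order each step preserves the law of the noise exactly, and the law of large numbers shows that AMP follows the sampled trajectory. The proof uses no Gaussian conditioning formula, orthogonalizes no $n$-dimensional vectors, and needs no non-degeneracy assumption.
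\end{abstract}

\section{Introduction}

In a synchronization problem, unknown elements $g_1,\dots,g_n$ of a group must be estimated from noisy measurements of the ratios $g_ug_w^{-1}$. The groups $\ZZ/2$, $U(1)$ and $SO(3)$ arise in community detection, signal alignment and cryo-electron microscopy. Perry, Wein, Bandeira and Moitra \cite{PWBM} considered a model with one noisy matrix for each of several irreducible representations, or `frequencies', and gave an AMP algorithm that uses all of them together.

Their central result, in Section~6 of that paper, has two parts. First, each iterate looks like the truth plus Gaussian noise, with one signal-to-noise parameter per frequency, and these parameters obey an explicit \emph{state evolution} recurrence. Second, the recurrence escapes from zero when some frequency has $\lambda>1$, and returns to zero when all have $\lambda<1$. The result is derived heuristically and is not stated as a numbered theorem. For its precise meaning the authors refer to Bayati and Montanari \cite{BM}: empirical averages converge as $n\to\infty$ at each fixed iteration. This is the statement we prove, as Theorem~\ref{thm:main}.

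State evolution originates in \cite{DMM}. The standard proof, due to Bolthausen \cite{Bol} and developed in \cite{BM,JM}, conditions the noise matrix on all earlier iterates; it gives the $\ZZ/2$ case \cite{DAM}. Later extensions allow non-separable updates \cite{BMN}, several matrices \cite{GB}, and complex entries \cite{KMCP}. Building on the first two, Rossetti and Reeves \cite{RR} obtain state evolution and recovery thresholds for a general real model with several channels. The real analogue of the synchronization model embeds in that one, as noted by Yang, Wee and Fan \cite{YWF}, who also prove for it the free energy formula of \cite{PWBM}. We know of no written proof of state evolution that covers all three types of representation.

The simplest proof of state evolution known to us, and the closest to ours, is that of Reeves \cite{Ree}, for one real matrix. He couples the matrix to an idealized trajectory and concludes by stability of the iteration. We take this plan from him, along with the aim of an error bound independent of $n$. Exposing a Gaussian matrix one direction at a time also underlies \cite{Bol,Lu,LW}, and a one-vertex reference process similar to ours appears in \cite{ZC}. These arguments move forward in time, so each new direction must be made exactly orthogonal to the old ones. To reach deterministic limits, the proofs in \cite{BM,JM,Ree} then compare the inverse or Cholesky factor of a random Gram matrix with that of its limit. The limit must be nonsingular, which is assumed in \cite{Ree} and arranged by a separate perturbation argument in \cite{JM}. In our setting it can be singular: the iterates at one frequency may vanish identically.

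Our contribution is to construct the noise backward in time. The directions then need not be orthogonal for the noise to have exactly the right law, so the random Gram matrices and the non-degeneracy question both disappear. What remains is one induction (Lemma~\ref{lem:plant}), which reads the same over $\RR$, $\CC$ and $\HH$ and for any number of frequencies. We do not pursue the non-separable updates or the explicit dependence on the number of iterations found in \cite{Ree}.

One limitation, already pointed out in \cite[Section~7.1]{PWBM}, is built into the statement. Our theorem allows any i.i.d.\ initialization, but from an uninformative one the correlation with the truth is zero at every fixed iteration. The threshold for the recurrence therefore concerns a start with arbitrarily small positive correlation. We show separately that an infinitesimal random start has the same threshold. We do not prove that a random start reaches the fixed point of the recurrence; Li, Fan and Wei \cite{LFW} prove this for a variant of the algorithm over $\ZZ/2$ with $\lambda$ near $1$. Nor do we address the optimality conjectures of \cite{PWBM}.

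Section~\ref{sec:intuition} explains the idea over $\ZZ/2$, and Section~\ref{sec:alg} states the model, the algorithm and the theorem. Section~\ref{sec:proof} proves state evolution. Section~\ref{sec:mmse} reduces it to one parameter per frequency and finds the threshold. Section~\ref{sec:random}, which the theorem does not depend on, treats random starts.

\section{Intuition: two steps of $\ZZ/2$ synchronization}\label{sec:intuition}

Over $\ZZ/2$ the noise is one GOE matrix $W$. Its first row and column can be replaced by a fresh Gaussian vector $\xi$ without changing its law. By rotation invariance the same holds along any unit vector $q$ chosen independently of $W$ and $\xi$. Up to a small diagonal correction, the result is
$$ (I-qq^\top)\,W\,(I-qq^\top)+\xi q^\top+q\xi^\top. $$
The term $\xi q^\top$ makes the matrix return $\xi$ when applied to $q$. The term $q\xi^\top$, forced by symmetry, adds a multiple of $q$ when the matrix is applied to any vector correlated with $\xi$. That multiple is what the Onsager correction in AMP subtracts.

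State evolution predicts that AMP queries a direction $q_1$ and receives a Gaussian vector $\xi_1$. It then queries a direction $q_2$, computed from $\xi_1$, and receives a fresh Gaussian vector $\xi_2$ plus an Onsager term. We can sample all four vectors without any matrix, and then try to write both answers into $W$. If we write $\xi_1$ first, then $q_2$ is correlated with the matrix, and the second replacement is not justified. So we write $\xi_2$ first. The result is a GOE matrix whatever $q_2$ was, hence it is independent of $\xi_1$. Thus $\xi_1$ is still fresh, and we may write it along $q_1$. Since $q_1$ and $q_2$ are nearly orthogonal, this changes the answer at $q_2$ only by the Onsager term and a bounded error.

\section{AMP over general compact groups}\label{sec:alg}

\subsection{Representation theory preliminaries}

Let $G$ be a compact group and $\cP$ a finite list of nontrivial, pairwise non-isomorphic, irreducible unitary representations $\rho$, of dimensions $d_\rho$. We list at most one member of each conjugate pair, as the other carries the same data. Put $\KK_\rho=\RR$, $\CC$ or $\HH$ according to the type of $\rho$, viewing quaternions as $2\times2$ complex matrices. In a suitable basis $\rho(g)$ is an $r_\rho\times r_\rho$ matrix over $\KK_\rho$, where $r_\rho=d_\rho/2$ for $\HH$ and $r_\rho=d_\rho$ otherwise. All matrices and columns at frequency $\rho$ have entries in $\KK_\rho$. Traces and matrix norms refer to the underlying complex matrices. For a column $q$, the scalar $q^*q$ is real and we write it as $|q|^2$. We drop the subscript $\rho$ from formulas that hold at each frequency.

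A \emph{standard Gaussian} matrix has independent entries, which are $\mathcal N(0,1)$ over $\RR$ and have independent $\mathcal N(0,1/2)$ components over $\CC$ and $\HH$. In each case it is a standard Gaussian vector for the real inner product
$$ \langle A,B\rangle=\kappa\,\mathrm{Re}\Tr(AB^*),\qquad \kappa=2\text{ over }\CC,\quad\kappa=1\text{ over }\RR\text{ and }\HH. $$

Let $\cB=\bigoplus_\rho\KK_\rho^{r_\rho\times r_\rho}$, with the sum of these inner products, and let $\phi(g)=(\rho(g))_\rho\in\cB$. For $h\in\cB$, let $\mu_h$ be the probability measure on $G$ whose Haar density is proportional to $\exp\langle h,\phi(g)\rangle$. The nonlinearity of the algorithm and its derivative are
\begin{equation}\label{eq:F}
\cF(h)=\int\phi\,d\mu_h,\qquad D\cF(h)[y]=\int\big(\phi-\cF(h)\big)\,\big\langle y,\phi-\cF(h)\big\rangle\,d\mu_h.
\end{equation}
Each $\cF_\rho(h)$ is an average of unitary matrices, so $\|\cF_\rho(h)\|_\op\le1$. The first two derivatives of $\cF$ are central moments of the bounded function $\phi$, so they are bounded.

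\subsection{Gaussian observation model}

By a \emph{noise matrix} we mean a GOE, GUE or GSE matrix whose off-diagonal entries are standard Gaussians over $\KK$. Its entries on and above the diagonal are independent, and its law is invariant under conjugation by unitary matrices over $\KK$.

Draw $g_1,\dots,g_n$ independently from Haar measure, and stack the blocks $\rho(g_u)$ vertically to form $X_\rho$. Given constants $\lambda_\rho>0$ and independent noise matrices $W_\rho$, we observe at each frequency
$$ M=\frac{\lambda}{n}XX^*+\frac1{\sqrt{nd}}W,\qquad\text{or equivalently}\qquad Y=d\lambda M=\frac{\beta^2}{n}XX^*+\frac{\beta}{\sqrt n}W,\quad\beta=\lambda\sqrt d. $$

\subsection{AMP algorithm}

Let $Y^\circ$ be $Y$ with its $n$ diagonal blocks set to zero, and let $\tau=\|Y\|_F^2/(nd^2)$. The state $H^t$ consists of one element $H^t_u\in\cB$ for each vertex $u$, stacked like $X$ at each frequency.

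\begin{algorithm}[\cite{PWBM}]\label{alg}
Given $H^0$, set $V^{-1}=0$ and iterate for $t\ge0$:
$$ V^t_u=\cF(H^t_u),\qquad H^{t+1}_\rho=Y^\circ_\rho V^t_\rho-\tau_\rho V^{t-1}_\rho\Big(I-\frac1n(V^t_\rho)^*V^t_\rho\Big). $$
\end{algorithm}

\noindent Appendix~\ref{app:scale} matches this with the original notation. We assume that the pairs $(\phi(g_u),H^0_u)$ are i.i.d.\ copies of some pair $(x,h^0)$, and are independent of the noise.

\subsection{Main theorem}

Throughout, $z$ is a standard Gaussian element of $\cB$, independent of $x$. Vectors $\gamma\in[0,\infty)^\cP$ act on $\cB$ frequency by frequency, and are compared coordinatewise. The state evolution map of \cite{PWBM} is
$$ \Phi_\rho(\gamma)=\lambda_\rho^2\,\EE\Tr\cF_\rho\big(\gamma I+\sqrt\gamma\,z\big). $$
A function $\psi$ is \emph{pseudo-Lipschitz} if $|\psi(a+b)-\psi(a)|\le C(1+\|a\|)^k(1+\|b\|)^k\|b\|$ for some $C$ and $k$.

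\begin{theorem}\label{thm:main}
Define the laws of the pairs $(x,h^t)$ recursively by $v^t=\cF(h^t)$ and
\begin{equation}\label{eq:se}
h^{t+1}_\rho=\beta_\rho^2\,x_\rho\,\EE[x_\rho^*v^t_\rho]+\beta_\rho\,z_\rho\,\big(\EE[(v^t_\rho)^*v^t_\rho]\big)^{1/2}.
\end{equation}
\begin{enumerate}[(a)]
\item For every $t\ge1$ and every pseudo-Lipschitz $\psi:\cB\times\cB\to\RR$,
$$ \frac1n\sum_{u=1}^n\psi\big(\phi(g_u),H^t_u\big)\longrightarrow\EE\,\psi(x,h^t) $$
almost surely as $n\to\infty$, and at rate $n^{-1/2}$ in $L^p$ for every $p<\infty$.
\item If $h^0=\gamma^0x+\sqrt{\gamma^0}\,z$, then $h^t=\gamma^tx+\sqrt{\gamma^t}\,z$ for all $t$, where $\gamma^{t+1}=\Phi(\gamma^t)$. The matrices $\frac1nX_\rho^*V^t_\rho$ and $\frac1n(V^t_\rho)^*V^t_\rho$ both converge to $\gamma^{t+1}_\rho I/(d_\rho\lambda_\rho^2)$.
\item If every $\lambda_\rho<1$, then $\gamma^t\to0$ for all sufficiently small $\gamma^0$. If $\lambda_\rho>1$ and $\gamma^0_\rho>0$ for some $\rho$, then $\liminf_t\gamma^t_\rho>d_\rho(\lambda_\rho^2-1)$.
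\end{enumerate}
\end{theorem}

\noindent Above the threshold, the limiting squared correlation $\|X_\rho^*V_\rho^t\|_F^2/(n\|V_\rho^t\|_F^2)$ therefore eventually exceeds $1-1/\lambda_\rho^2$, the value attained by the top eigenvectors of $M_\rho$.

\section{Proof of state evolution}\label{sec:proof}

In this section we prove part (a) up to a fixed time $T$. For a random matrix $A$, we write $A=O(b_n)$ if $\|A\|_F/b_n$ is bounded in $L^p$ as $n\to\infty$, for every $p<\infty$. By H\"older's inequality, such bounds can be added and multiplied with no independence assumption.

We will define a collection of random variables describing one vertex, and take $n$ independent copies of the whole collection. Boldface $\bm a$ denotes the vertical stack of the $n$ copies of $a$. We use two standard estimates: if $a$ and $b$ have all moments and $W$ is a noise matrix, then
\begin{equation}\label{eq:lln}
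\tfrac1n\bm a^*\bm b=\EE[a^*b]+O(n^{-1/2}),\qquad\|W\|_\op=O(\sqrt n).
\end{equation}
The first follows by expanding even moments of a sum of independent centered variables. The second is the usual $\varepsilon$-net bound \cite[Section~4.4]{Ver}, applied to each real component of $W$.

\subsection{One vertex}

We build a list of pairs of random columns $(e_1,\xi_1),\dots,(e_m,\xi_m)$, each pair tagged with a frequency. Start from $(x,h^0)$ and the empty list. For $t=0,\dots,T-1$, set $v^t=\cF(h^t)$ and do the following.
\begin{enumerate}
\item For each $\rho$, and each column $y$ of $v^t_\rho$ in turn, form $y-\sum_je_j\,\EE[e_j^*y]$, summing over the pairs tagged $\rho$ so far. If this vanishes almost surely, move on. Otherwise scale it to a column $e_k$ with $\EE|e_k|^2=1$, draw a fresh standard Gaussian column $\xi_k\in\KK_\rho^{r_\rho}$, and append $(e_k,\xi_k)$ with tag $\rho$.
\item Set $h^{t+1}_\rho=\beta_\rho^2\,x_\rho\,\EE[x_\rho^*v^t_\rho]+\beta_\rho\sum_j\xi_j\,\EE[e_j^*v^t_\rho]$, again summing over the pairs tagged $\rho$.
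\end{enumerate}
The first step is Gram--Schmidt in $L^2$. Its coefficients are deterministic and do not involve $n$. Each $e_k$ is a bounded function of $(x,h^0,\xi_1,\dots,\xi_{k-1})$, so for pairs with the same tag,
\begin{equation}\label{eq:orth}
\EE[e_j^*e_k]=\delta_{jk},\qquad\qquad\EE[e_j^*\xi_k]=0\quad\text{if }j\le k.
\end{equation}

Fix a frequency, collect its columns into matrices $e$ and $\xi$, and let $c^t=\EE[e^*v^t]$. Columns appended after step $t$ are orthogonal in $L^2$ to those of $v^t$, so
\begin{equation}\label{eq:one}
v^t=e\,c^t,\qquad h^{t+1}=\beta^2x\,\EE[x^*v^t]+\beta\,\xi c^t.
\end{equation}
The law of $\xi c$ depends only on $c^*c$, because $\langle\xi c,y\rangle=\langle\xi,yc^*\rangle$ is a centered Gaussian of variance $\langle yc^*c,y\rangle$. Here $(c^t)^*c^t=\EE[(v^t)^*v^t]$, and the matrices $\xi$ at different frequencies are independent of each other and of $x$. Hence $(x,h^t)$ has the law given by \eqref{eq:se}.

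\subsection{Onsager correction}

The next lemma is a coordinate-free form of the derivative computed in \cite[Section~5.1]{PWBM}.

\begin{lemma}\label{lem:ons}
At each frequency, $e\,\EE[\xi^*v^t]=\beta\,v^{t-1}\big(I-\EE[(v^t)^*v^t]\big)$, where $v^{-1}=0$.
\end{lemma}

\begin{proof}
For $t=0$ both sides vanish, since $v^0$ is independent of $\xi$. For $t\ge1$, write $c=c^{t-1}$ and $\Delta(g)=\rho(g)-v^t$, and let $(b_\alpha)$ be an orthonormal basis of the real space in which $\xi$ lives. By \eqref{eq:F} and \eqref{eq:one}, the derivative of $v^t$ with respect to $\xi$ in direction $b_\alpha$ is $\beta\int\langle b_\alpha,\Delta c^*\rangle\,\Delta\,d\mu_{h^t}$. Gaussian integration by parts gives
$$ \EE[\xi^*v^t]=\beta\,\EE\int\sum_\alpha b_\alpha^*\langle b_\alpha,\Delta c^*\rangle\,\Delta\,d\mu_{h^t}=\beta\,c\;\EE\int\Delta^*\Delta\,d\mu_{h^t}=\beta\,c\,\big(I-\EE[(v^t)^*v^t]\big), $$
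where the last step uses $\rho(g)^*\rho(g)=I$. Now multiply on the left by $e$.
\end{proof}

\subsection{Writing the trajectory into the noise}

\begin{lemma}\label{lem:write}
Let $W$ be a noise matrix, $\eta$ an independent standard Gaussian column, $q$ a fixed unit column, and $\Pi=I-qq^*$. Then
$$ R(W,q,\eta)=\Pi W\Pi+\Pi\eta q^*+q\eta^*\Pi+q(q^*Wq)q^* $$
is a noise matrix.
\end{lemma}

\begin{proof}
By unitary invariance we may take $q$ to be the first coordinate vector. Then $R$ replaces the off-diagonal entries of the first row and column of $W$ by independent copies.
\end{proof}

\begin{lemma}\label{lem:plant}
There are noise matrices $W_\rho$, independent of each other and of $(\bm x,\bm h^0)$, such that at each frequency
$$ \tfrac1{\sqrt n}W\bm e=\bm\xi+\bm e\,\EE[\xi^*e]+O(1). $$
\end{lemma}

\begin{proof}
Let $q_k=\bm e_k/|\bm e_k|$, or any fixed unit column if $\bm e_k=0$, and let $\Pi_k=I-q_kq_k^*$. We have $|\sqrt n\,q_k-\bm e_k|=\big|\sqrt n-|\bm e_k|\big|\le\big|n-|\bm e_k|^2\big|/\sqrt n$. So \eqref{eq:lln} gives, for any one-vertex column $a$ with all moments,
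\begin{equation}\label{eq:q}
\sqrt n\,q_k=\bm e_k+O(1),\qquad q_k^*\bm a=\sqrt n\,\EE[e_k^*a]+O(1).
\end{equation}

\emph{Construction.} Let $W^{(m)}$ be a family of independent noise matrices, one per frequency, independent of everything so far. For $k=m,\dots,1$, obtain $W^{(k-1)}$ from $W^{(k)}$ by applying $R(\,\cdot\,,q_k,\bm\xi_k)$ to the matrix whose frequency is the tag of $k$. Put $W=W^{(0)}$.

Let $\cG_k=\sigma(\bm x,\bm h^0,\bm\xi_1,\dots,\bm\xi_k)$. We claim that $W^{(k)}$ has the law of $W^{(m)}$ and is independent of $\cG_k$. This holds for $k=m$. If it holds for $k$, then given $\cG_{k-1}$ the column $q_k$ is fixed, while $\bm\xi_k$ and $W^{(k)}$ are independent and keep their laws. Lemma~\ref{lem:write} then gives the claim for $k-1$. The case $k=0$ says that $W$ has the required law and independence.

\emph{Action on $\bm e$.} Fix a frequency. Steps with other tags leave its matrix unchanged, so we skip them and renumber. By \eqref{eq:orth} and \eqref{eq:q}, $q_j^*\bm\xi_j=O(1)$. Also $q_j^*W^{(j)}q_j=O(1)$, since by independence it is distributed as a diagonal entry. Therefore
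\begin{equation}\label{eq:step}
W^{(j-1)}=\Pi_jW^{(j)}\Pi_j+\bm\xi_jq_j^*+q_j\bm\xi_j^*+O(1).
\end{equation}
Fix $k$. We show for $j=k-1,\dots,0$ that
$$ W^{(j)}q_k=\bm a_j+O(1),\qquad\text{where}\quad a_j=\xi_k+\sum_{j<i<k}e_i\,\EE[\xi_i^*e_k]. $$
For $j=k-1$, apply \eqref{eq:step} with index $k$ to $q_k$. Now assume the statement for some $j$ with $1\le j<k$. By \eqref{eq:orth} and \eqref{eq:q}, $q_j^*q_k=O(n^{-1/2})$. Since $\|W^{(j)}\|_\op$ and $\bm\xi_j$ are $O(\sqrt n)$, we get $W^{(j)}\Pi_jq_k=\bm a_j+O(1)$ and $\bm\xi_jq_j^*q_k=O(1)$. So \eqref{eq:step} gives
$$ W^{(j-1)}q_k=\bm a_j-q_j(q_j^*\bm a_j)+q_j(\bm\xi_j^*q_k)+O(1). $$
We evaluate the two brackets by \eqref{eq:q}. The second term is $O(1)$, because $\EE[e_j^*a_j]=0$ by \eqref{eq:orth}. The third term is $\bm e_j\,\EE[\xi_j^*e_k]+O(1)$. The total is $\bm a_{j-1}+O(1)$, which completes the induction.

Finally, $\frac1{\sqrt n}W\bm e_k=Wq_k+O(1)=\bm a_0+O(1)$. This is column $k$ of the desired identity, since $\EE[\xi_i^*e_k]=0$ for $i\ge k$.
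\end{proof}

\subsection{AMP follows the trajectory}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Run Algorithm~\ref{alg} with $X=\bm x$, $H^0=\bm h^0$ and the noise from Lemma~\ref{lem:plant}. These inputs have the correct joint law. At each frequency, put
$$ \cU(V,V')=YV-\beta^2V'\big(I-\tfrac1nV^*V\big). $$
Multiply Lemma~\ref{lem:plant} on the right by $c^t$. Together with \eqref{eq:lln} and \eqref{eq:one}, this gives
$$ Y\bm v^t=\beta^2\bm x\,\EE[x^*v^t]+\beta\,\bm\xi c^t+\beta\,\bm e\,\EE[\xi^*v^t]+O(1)=\bm h^{t+1}+\beta\,\bm e\,\EE[\xi^*v^t]+O(1). $$
By Lemma~\ref{lem:ons} and \eqref{eq:lln}, this says that $\bm h^{t+1}=\cU(\bm v^t,\bm v^{t-1})+O(1)$.

The algorithm satisfies the same relation, $H^{t+1}=\cU(V^t,V^{t-1})+O(1)$. Indeed, the blocks of $V^t$ have operator norm at most $1$, so $\|(Y-Y^\circ)V^t\|_F\le\|Y-Y^\circ\|_F=O(1)$. Also $\|W\|_F^2=(nd)^2+O(n)$, so $\|Y\|_F=\beta d\sqrt n+O(1)$ and $\tau=\beta^2+O(n^{-1/2})$.

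All the arguments of $\cU$ here have operator norm at most $\sqrt n$. On such arguments, $\cU$ is Lipschitz in each variable for the Frobenius norm, with constant $\|Y\|_\op+2\beta^2=O(1)$. Since $\cF$ is Lipschitz, induction on $t$, for all frequencies together, gives
$$ H^t=\bm h^t+O(1)\qquad(t\le T). $$

Let $\delta=\|H^t-\bm h^t\|_F$, taken over all frequencies. By Cauchy--Schwarz, for $t\ge1$,
$$ \frac1n\sum_u\big|\psi(x_u,H^t_u)-\psi(x_u,h^t_u)\big|\le\frac{C\delta(1+\delta)^k}{n}\Big(\sum_u\big(1+\|(x_u,h^t_u)\|\big)^{2k}\Big)^{1/2}=O(n^{-1/2}). $$
The variables $\psi(x_u,h^t_u)$ are i.i.d.\ with all moments, so their average is $\EE\,\psi(x,h^t)+O(n^{-1/2})$. This proves the $L^p$ bound, which does not depend on the coupling. The case $p=4$ and the Borel--Cantelli lemma give almost sure convergence.
\end{proof}

\section{MMSE interpretation and the threshold}\label{sec:mmse}

\subsection{Reduction to one parameter per frequency}

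In this section $h=\gamma x+\sqrt\gamma\,z$. The following lemma is due to \cite[Sections~6.1 and~6.3]{PWBM}; we prove it in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:A}
We have $\cF(h)=\EE[x\mid h]$. With $f=\cF(\gamma I+\sqrt\gamma\,z)$,
$$ \EE[x_\rho^*\cF_\rho(h)]=\EE[\cF_\rho(h)^*\cF_\rho(h)]=\EE[f_\rho]=\EE[f_\rho^*f_\rho]=\beta_\rho^{-2}\,\Phi_\rho(\gamma)\,I. $$
In particular, $\Phi_\rho(\gamma)=\lambda_\rho^2\,\EE\|\cF_\rho(h)\|_F^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:A}, the recursion \eqref{eq:se} sends $\gamma x+\sqrt\gamma\,z$ to $\Phi(\gamma)x+\sqrt{\Phi(\gamma)}\,z$. The two limits follow from part (a), or from \eqref{eq:lln} when $t=0$.
\end{proof}

\subsection{Threshold at $\lambda=1$}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The map $\Phi$ is continuous and bounded, and $\EE\|h_\rho\|_F^2=d_\rho\gamma_\rho^2+d_\rho^2\gamma_\rho$.

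\emph{Below the threshold.} Schur orthogonality and \eqref{eq:F} give $\cF(0)=0$ and $D\cF_\rho(0)[y]=y_\rho/d_\rho$. Hence $\|\cF_\rho(h)-h_\rho/d_\rho\|_F\le C\|h\|^2$. If $s=\max_\rho\gamma_\rho\le1$, taking $L^2$ norms gives
$$ \sqrt{\Phi_\rho(\gamma)}\le\lambda_\rho\big(\sqrt s+C's\big). $$
So if every $\lambda_\rho<1$ and $\gamma^0$ is small, then $\max_\rho\gamma^t_\rho$ decays geometrically.

\emph{Above the threshold.} Let $\gamma_\rho>0$. Since $\cF(h)=\EE[x\mid h]$, we have $\EE\Tr(h_\rho^*\cF_\rho(h))=\EE\Tr(h_\rho^*x_\rho)=d_\rho\gamma_\rho$. Cauchy--Schwarz now gives the usual comparison with the best linear estimator:
\begin{equation}\label{eq:lower}
\Phi_\rho(\gamma)>\chi(\gamma_\rho),\qquad\chi(s)=\frac{\lambda_\rho^2\,s}{1+s/d_\rho}.
\end{equation}
The inequality is strict because $\cF_\rho(h)$ is bounded and $h_\rho$ is not. The function $\chi$ is increasing, and $\chi(s)\ge s$ for $0\le s\le s_0=d_\rho(\lambda_\rho^2-1)$. By induction $\gamma^t_\rho\ge\min(\gamma^0_\rho,s_0)$, so $\ell=\liminf_t\gamma^t_\rho$ is positive. Choose times along which $\gamma^{t+1}_\rho\to\ell$ and $\gamma^t$ converges to some $\gamma'$. Then $\gamma'_\rho\ge\ell$, so $\ell=\Phi_\rho(\gamma')>\chi(\ell)$. This forces $\ell>s_0$.
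\end{proof}

\subsection{The limiting fixed point}

Theorem~\ref{thm:main} is now proved. It also lets us identify the limit of the recurrence in the main examples.

\begin{proposition}
Let $\cS=\{\rho:\lambda_\rho>1\}$ be nonempty. There is a fixed point $\gamma^*$ of $\Phi$, positive on $\cS$, such that $\gamma^t\to\gamma^*$ whenever $\gamma^0\le\gamma^*$ and $\gamma^0$ is positive on $\cS$. If $\bigoplus_{\rho\in\cS}\rho$ is faithful, then every coordinate of $\gamma^*$ is positive, so all small positive starts have this same limit.
\end{proposition}

\begin{proof}
The map $\Phi$ preserves order: an observation with smaller $\gamma$ is obtained by scaling and adding independent noise, and conditional Jensen applies to $\EE\|\EE[x_\rho\mid h]\|_F^2$. Let $\underline\gamma_\rho=d_\rho\max(\lambda_\rho^2-1,0)$. By \eqref{eq:lower}, $\Phi(\underline\gamma)\ge\underline\gamma$, so the iterates of $\underline\gamma$ increase to a fixed point $\gamma^*$. For $\gamma^0$ as stated, part (c) gives $\underline\gamma\le\gamma^t\le\gamma^*$ for some $t$. Hence $\gamma^t\to\gamma^*$.

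If $\gamma^*_\rho=0$, then $\Phi_\rho(\underline\gamma)=0$, so $\int\rho(g)\exp\langle y,\phi(g)\rangle\,dg=0$ for all $y\in\cB$ supported on $\cS$. In the faithful case these exponentials span a unital algebra that separates points of $G$. The Stone--Weierstrass theorem then gives $\rho=0$, a contradiction.
\end{proof}

\section{Random initialization}\label{sec:random}

If $h^0$ is independent of $x$, then by \eqref{eq:se} so is every $h^t$. Recovery from a random start thus needs a number of iterations that grows with $n$. It is suggested in \cite[Section~7.1]{PWBM} that small iterates behave like the power method. The next statement makes this precise when the size of the start tends to zero first.

\begin{proposition}
Let $H^0=\varepsilon Z$, with $Z$ standard Gaussian and independent of the data, and fix $\delta>0$. The following hold with probability tending to $1$ as $n\to\infty$. If every $\lambda_\rho<1$, then $V^t\to0$ as $t\to\infty$ for all sufficiently small $\varepsilon$ (depending on the instance). If $\lambda_\rho>1$, then
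$$ \lim_{t\to\infty}\lim_{\varepsilon\to0}\frac{\|X_\rho^*V_\rho^t\|_F^2}{n\|V_\rho^t\|_F^2}\ge(1-1/\lambda_\rho)^2-\delta. $$
\end{proposition}

\begin{proof}
Limits in $n$ are in probability. For all three ensembles, the spectrum of $\widehat W=W/\sqrt{nd}$ follows the semicircle law and $\|\widehat W\|_\op\to2$ \cite{AGZ}. We recall the standard consequence for $M$ (see \cite{BGN}). For $\theta>2$, unitary invariance gives $\frac1nX^*(\theta-\widehat W)^{-1}X\to\frac12(\theta-\sqrt{\theta^2-4})I$. Moreover $\theta-M\succ0$ exactly when this matrix is $\prec I/\lambda$. So the top eigenvalue of $M$ tends to $\lambda+1/\lambda$ if $\lambda>1$, and to $2$ otherwise. The bottom eigenvalue is at least $-2-o(1)$.

For fixed $n$, the update $(V^t,V^{t-1})\mapsto(V^{t+1},V^t)$ is a smooth map fixing the origin. Its linearization at each frequency is
$$ L^{t+1}=\ell AL^t-\ell^2L^{t-1},\qquad\ell=\sqrt{\tau/d},\quad A=Y^\circ/(d\ell), $$
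where $\ell\to\lambda$ and $\|A-M\|_\op\to0$. Write each eigenvalue of $A$ as $s+1/s$, with $s\in\CC$ and $|s|\ge1$. The corresponding characteristic roots are $\ell s$ and $\ell/s$. If every $\lambda_\rho<1$, then all $|s|\le1+o(1)$, so all roots lie inside the unit disk and the origin is attracting.

Now let $\lambda>1$. As $\varepsilon\to0$ we have $V^t/\varepsilon\to L^t$, with $L^{-1}=0$ and $L^0=Z/d$. On each eigenspace of $A$, $L^t=\ell^t(s^t+s^{t-2}+\dots+s^{-t})L^0$. The top eigenvalue has strictly the largest $|s|$, and almost surely $Z$ has a nonzero component in its eigenspace. So $L^t/\|L^t\|_F$ converges to some $L$ in that eigenspace, and
$$ \lambda+1/\lambda-o(1)\le\Tr(L^*ML)\le\tfrac\lambda n\|X^*L\|_F^2+2+o(1). $$
Rearranging gives the bound.
\end{proof}

\begin{thebibliography}{PWBM18}

\bibitem[AGZ10]{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

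\bibitem[BGN11]{BGN} F.~Benaych-Georges and R.~R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 227, 2011.

\bibitem[BM11]{BM} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem[BMN17]{BMN} R.~Berthier, A.~Montanari, and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. arXiv:1708.03950.

\bibitem[Bol14]{Bol} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325, 2014.

\bibitem[DAM17]{DAM} Y.~Deshpande, E.~Abbe, and A.~Montanari. Asymptotic mutual information for the balanced binary stochastic block model. \emph{Inf. Inference}, 6, 2017.

\bibitem[DMM09]{DMM} D.~L. Donoho, A.~Maleki, and A.~Montanari. Message-passing algorithms for compressed sensing. \emph{Proc. Natl. Acad. Sci.}, 106, 2009.

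\bibitem[GB21]{GB} C.~Gerbelot and R.~Berthier. Graph-based approximate message passing iterations. arXiv:2109.11905.

\bibitem[JM13]{JM} A.~Javanmard and A.~Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. \emph{Inf. Inference}, 2, 2013.

\bibitem[KMCP26]{KMCP} V.~T. Kunde, A.~Mirri, J.-F. Chamberland, and E.~Paolini. Complex approximate message passing with non-separable denoising. arXiv:2604.21115.

\bibitem[LFW23]{LFW} G.~Li, W.~Fan, and Y.~Wei. Approximate message passing from random initialization with applications to $\ZZ_2$ synchronization. arXiv:2302.03682.

\bibitem[Lu21]{Lu} Y.~M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464.

\bibitem[LW22]{LW} G.~Li and Y.~Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.

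\bibitem[PWBM18]{PWBM} A.~Perry, A.~S. Wein, A.~S. Bandeira, and A.~Moitra. Message-passing algorithms for synchronization problems over compact groups. \emph{Comm. Pure Appl. Math.}, 71, 2018. Section numbers refer to arXiv:1610.04583.

\bibitem[Ree25]{Ree} G.~Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.

\bibitem[RR23]{RR} R.~Rossetti and G.~Reeves. Approximate message passing for the matrix tensor product model. arXiv:2306.15580.

\bibitem[Ver18]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[YWF24]{YWF} K.~Y. Yang, T.~L.~H. Wee, and Z.~Fan. Asymptotic mutual information in quadratic estimation problems over compact groups. arXiv:2404.10169.

\bibitem[ZC26]{ZC} W.~Zhang and C.~Cui. Global convergence of the randomly initialized generalized power method for $O(3)$ synchronization under GOE noise. arXiv:2612.42054.

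\end{thebibliography}

\appendix

\section{Normalization of the algorithm}\label{app:scale}

The algorithm in \cite[Section~3.3]{PWBM} uses the basis functions $\sqrt{d_\rho}\,\rho(g)$, and its update at each frequency is
$$ C_u^{(t+1)}=d^{-1}\sum_{w\ne u}Y_{uw}V_w^{(t)}-d^{-2}\,|Y_{\mathrm{typ}}|^2\,V_u^{(t-1)}\sum_w\big(dI-(V_w^{(t)})^*V_w^{(t)}\big). $$
Here $|Y_{\mathrm{typ}}|^2=\tau/n$ is the mean squared modulus of the entries of $Y$. Substituting $C^{(t)}=H^t/\sqrt d$ and $V^{(t)}=\sqrt d\,V^t$ gives Algorithm~\ref{alg}. In that paper, sums over frequencies include both members of each conjugate pair, which accounts for our factor $\kappa=2$.

\section{Proof of Lemma~\ref{lem:A}}\label{app:A}

We follow the symmetry argument of \cite[Appendix~B]{PWBM}. Frequencies with $\gamma_\rho=0$ have $h_\rho=0$ and carry no information. Each other frequency contributes $-\langle h_\rho-\gamma_\rho\rho(g),\,h_\rho-\gamma_\rho\rho(g)\rangle/(2\gamma_\rho)$ to the log-likelihood of $g$. Since $\rho(g)$ is unitary, this equals $\langle h_\rho,\rho(g)\rangle$ plus terms free of $g$. So the posterior is $\mu_h$ and $\cF(h)=\EE[x\mid h]$. The tower property gives $\EE[x_\rho^*\cF_\rho(h)]=\EE[\cF_\rho(h)^*\cF_\rho(h)]$.

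By invariance of Haar measure, $\cF(\phi(g)\,y\,\phi(g'))=\phi(g)\,\cF(y)\,\phi(g')$ for all $g,g'\in G$. The law of $z$ is unchanged by these multiplications. Hence $x^*\cF(h)=\cF(\gamma I+\sqrt\gamma\,x^*z)$ has the law of $f$, and the four expectations agree. For the same reason the law of $f_\rho$ is invariant under conjugation by every $\rho(g)$, so $\EE[f_\rho]$ is scalar by Schur's lemma. Its trace is $\Phi_\rho(\gamma)/\lambda_\rho^2$ by definition, which identifies the scalar. \qed

\end{document}
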